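# Trivializing Gradient Descent on a Spin Glass with a Moving Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** AnnealSGD perturbs the gradient by a random field whose direction is drawn once and then frozen. On the spherical $p$-spin glass, such a field trivializes the landscape when its strength exceeds $\nu_c=\sqrt{p(p-2)}$. We ask whether freezing is the best use of a field of given strength, and show that it is not. Say that a field trivializes the dynamics if two runs of gradient flow from independent starting points merge exponentially fast. A frozen field does so exactly when $\nu>\nu_c$. For every $p\ge3$, a slowly resampled field does so at strengths strictly below $\nu_c$. For large $p$, with correlation times of order $1/\nu$, there is a sharp transition on the scale $p^{3/4}$. The best such correlation time is $\sqrt2/\nu$, and it lowers the required strength from about $p$ to $(2\pi p^3)^{1/4}$. With an extra factor of $\log p$, runs merge even if they start in different deep minima.

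## 1. Introduction

Chaudhari and Soatto (2015) model the loss of a network of depth $p$ by a spherical $p$-spin glass, and regularize it with a random magnetic field. Their algorithm, AnnealSGD, sets the strength of the field using the threshold $\nu_c$ above which only one minimum is left. They compare a field of fixed direction with one that is redrawn at every iteration. The fixed field performs better, and they conclude that resampling is harmful.

These two choices are the endpoints of a family, since a field can be renewed gradually over any correlation time $\tau$. Which $\tau$ removes the dependence on initialization with the weakest field? Counting critical points cannot decide this. At each instant the perturbed landscape has the same law for every $\tau$, and below $\nu_c$ its mean number of minima is exponential.

We therefore follow two runs that share the field and start at different points. For a frozen field this test recovers the threshold $\nu_c$ exactly (Thm. 2). A moving field passes the test below $\nu_c$ at every depth (Thm. 3), and for large depth it saves a factor of order $p^{1/4}$ (Thms. 4 and 5). The reason is that nearby runs separate along unstable directions of the Hessian. A moving field carries both runs through the landscape, so these directions change before they have had their full effect.

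## 2. Related work

Topology trivialization was identified by Fyodorov and Le Doussal (2014) and Fyodorov (2013), and extended to mixed models by Belius et al. (2022). The closest rigorous work is that of Huang and Sellke (2023). For mixed models above the static threshold, they prove that the landscape is trivial in a strong sense and that low-temperature Langevin dynamics mixes in logarithmic time. They also show that strong triviality fails below the threshold. These results concern frozen fields. Thms. 3–5 apply where the landscape is not trivial.

In physics, the distance between two runs with common noise is studied under the name of damage spreading. Heerema and Ritort (1999) derived two-replica equations for the $p$-spin model with white noise and found a transition in temperature. Berthier and Kurchan (2013) studied the glass transition under colored forcing.

For non-gradient random networks, mean-field calculations predict that a time-dependent input suppresses chaos. Rajan et al. (2010) found a best driving frequency, and Schuecker et al. (2018) found stable dynamics despite local linear instability; see also Fournier and Urbani (2025). Our mechanism is analogous to theirs. We know of no earlier result, rigorous or heuristic, that a moving field beats the trivialization threshold, or that identifies the scale $p^{3/4}$.

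The mean-field equations are those of Crisanti et al. (1993) and Cugliandolo and Kurchan (1993), proved for Langevin dynamics by Ben Arous et al. (2006). We obtain the version we need by reduction to message passing, as in Celentano et al. (2021). The proof of Thm. 5 uses averaging along a curve, in the spirit of Catellier and Gubinelli (2016).

## 3. Preliminaries

### 3.1. A model for the dynamics

On $\mathbb R^n$ put $\langle x,y\rangle=x^\top y/n$ and $\|x\|^2=\langle x,x\rangle$. For $p\geq3$ and $\|\sigma\|=1$, let
$$-H(\sigma)=n^{-(p-1)/2}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},\qquad -\widetilde H_t(\sigma)=-H(\sigma)+h_t^\top\sigma,$$
with iid standard Gaussian couplings. The coordinates of $h_t$ are iid stationary Ornstein–Uhlenbeck processes, independent of $H$, with covariance
$$\nu^2\gamma(t,s),\qquad \gamma(t,s)=e^{-|t-s|/\tau}.$$
The frozen field is the case $\tau=\infty$. With $\Pi_\sigma$ the projection orthogonal to $\sigma$, the gradient flow is
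$$\dot\sigma_t=\Pi_{\sigma_t}\big(-\nabla H(\sigma_t)+h_t\big).\tag{1}$$
Let $\sigma,\sigma'$ solve (1) with the same $H$ and $h$, from independent uniform starting points. Define
$$d(t)=\lim_{n\to\infty}\tfrac12\|\sigma_t-\sigma'_t\|^2\qquad\text{(in probability)}.$$
The field **trivializes the dynamics** if $d(t)\le Ke^{-ct}$ for some $K,c>0$ and all $t\geq0$.

### 3.2. Mean-field equations

It is convenient to measure time in units of $1/\omega$, for a constant $\omega$ chosen in each proof. This divides $H$ and $h$ by $\omega$ and multiplies $\tau$ by $\omega$, and we keep the same letters for the rescaled objects. Put $\xi(q)=q^p/\omega^2$ and $b=\nu^2/\omega^2$. Given a response function $R$, write
$$R_0(t,s)=R(t,0)R(s,0),\qquad \mathcal Rg(t,s)=\int_0^t\!\!\int_0^sR(t,u)R(s,v)\,g(u,v)\,dv\,du .$$

**Proposition 1.** *As $n\to\infty$, the quantities $\langle\sigma_t,\sigma_s\rangle$, $\langle\sigma_t,\sigma'_s\rangle$, $\langle\sigma_t,h_t\rangle$ and $-\widetilde H_t(\sigma_t)/n$ converge in probability to continuous functions $C(t,s)$, $Q(t,s)$, $m(t)$ and $E(t)$, with $0\le Q\le C\le1$. There is a continuous $R(t,s)>0$, defined for $t\ge s$, such that with $\Sigma=\xi''(C)R$ and $F=\xi'(C)+b\gamma$,*
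$$\partial_tR(t,s)=-\lambda(t)R(t,s)+\int_s^t\Sigma(t,u)R(u,s)\,du,\qquad R(s,s)=1,\tag{2}$$
$$C=R_0+\mathcal RF,\qquad Q=\mathcal R\big(\xi'(Q)+b\gamma\big),\tag{3}$$
$$m(t)=b\int_0^t(R\gamma)(t,u)\,du,\quad E(t)=\int_0^t(RF)(t,u)\,du,\quad \lambda=pE-(p-1)m.\tag{4}$$

The proof is in Appendix A. The kernel $\Delta=C-Q$ is positive semidefinite and $d(t)=\Delta(t,t)$. By convexity of $\xi'$ on $[0,1]$,
$$\Delta=R_0+\mathcal R\big(\xi'(C)-\xi'(Q)\big)\le R_0+\mathcal R\big(\xi''(C)\Delta\big).\tag{5}$$
We never assume that these equations reach a stationary state.

## 4. Moving perturbations of the Hamiltonian

### 4.1. The frozen field

We first check that the dynamical definition agrees with the static one.

**Theorem 2.** *For $p\ge3$, a frozen field trivializes the dynamics if and only if $\nu>\nu_c$.*

The "if" part is what the known landscape results lead one to expect. The "only if" part gives the baseline for what follows. Both are proved in Appendix B.

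### 4.2. Slow resampling

**Theorem 3.** *Fix $p\ge3$ and $\alpha>0$. There is $\tau_0$ such that the field trivializes the dynamics whenever*
$$\tau_0\le\tau<\infty\quad\text{and}\quad|\nu-\nu_c|\le\alpha/\tau .$$
*In particular, every sufficiently large finite correlation time works at strengths where the frozen field fails.*

*Outline (full proof in Appendix C).* At $\nu_c$ the linear operator in (5) is marginal. Testing it on the kernel $C$ produces a gain of order $|u-v|/\tau$ from a pair of past times $(u,v)$, against a loss of order $1/\tau$. The critical response function decays like $x^{-3/2}$ and so has infinite mean. The average gain therefore exceeds any fixed multiple of $1/\tau$.

### 4.3. Scaling with depth

For $\theta>0$, let $\mu\in(0,1)$ solve $\mu^2+\mu/\theta=1$, and set
$$a_*(\theta)=\left(\frac{\pi}{2\mu^2(1-\mu^2)}\right)^{1/4}.$$

**Theorem 4.** *Fix $a,\theta>0$, and let $\nu=ap^{3/4}$ and $\tau=\theta/\nu$. For all sufficiently large $p$:*

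1. *if $a>a_*(\theta)$, the field trivializes the dynamics;*
2. *if $a<a_*(\theta)$, then $\inf_{t\geq0}d(t)>0$.*

*The minimum of $a_*$ is $(2\pi)^{1/4}$, attained only at $\theta=\sqrt2$.*

*Outline (full proof in Appendix D).* The component of the field along $\sigma_t$ contracts distances at rate $\nu\mu$. The tangential component moves the state at speed $\nu\sqrt{1-\mu^2}$. The Hessian has size about $p$ and decorrelates over a distance $p^{-1/2}$, so along the trajectory it acts like white noise. It expands squared distances at rate $\sqrt{2\pi}\,p^{3/2}/(\nu\sqrt{1-\mu^2})$. The transition occurs where this equals $2\nu\mu$.

At these strengths the landscape is far from trivial. The mean number of critical points of $\widetilde H_t$ has exponential rate $\frac12\log\frac{p(p-1)}{p+\nu^2}\sim\frac14\log p$ (Fyodorov, 2013). Asymptotically this is half the rate with no field at all.

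### 4.4. Resampling scheme

With step size $\eta$, the field is generated by one extra update per iteration:
$$h\leftarrow e^{-\eta/\tau}h+\nu\sqrt{1-e^{-2\eta/\tau}}\;g,\qquad g\sim\mathrm N(0,I).$$
The choice $\tau=\sqrt2/\nu$ keeps the field at an angle of $45^\circ$ to the state. Half of $\nu^2$ is then spent on contraction and half on motion. Note that $a_*(\theta)$ diverges both as $\theta\to0$ and as $\theta\to\infty$, that is, toward both of the schemes compared by Chaudhari and Soatto.

### 4.5. Arbitrary starting points

A random start might never meet the deepest minima of $H$. The next theorem allows the runs to begin inside them.

**Theorem 5.** *For each $\theta>0$ there are $K,c>0$ with the following property. Let $p\ge K$, $\nu\ge Kp^{3/4}\log p$ and $\tau=\theta/\nu$. Let the starting points $\sigma_0,\sigma_0'$ be any measurable functions of $H$. Then for every $t\geq0$,*
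$$\lim_{n\to\infty}\mathrm P\big(\|\sigma_t-\sigma'_t\|\le Ke^{-c\nu t}\big)=1.$$

The proof, in Appendix E, does not use the mean-field equations. It shows that the flow contracts a whole ball around the moving state.

## 5. Discussion

The threshold $\nu_c$ governs the landscape at one instant, but it is not a barrier to forgetting the initialization. Several finer questions remain open here. We do not determine the best strength at fixed $p$, and the window $\alpha/\tau$ in Thm. 3 is not sharp. The optimality in Thm. 4 is among fields with $\nu\tau$ fixed, and is not a lower bound for all time-dependent fields. We do not know whether the logarithm in Thm. 5 is needed.

All results take $n\to\infty$ before $t\to\infty$. They concern the spin glass, and we make no claim about the test error of trained networks.

## 6. Conclusions

A frozen field makes gradient flow on the $p$-spin glass forget its starting point exponentially fast exactly when it trivializes the landscape. A gradually resampled field achieves this with less strength for every $p\ge3$. For large $p$, any strength above $(1+o(1))(2\pi p^3)^{1/4}$ on this scale suffices, where a frozen field needs about $p$.

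## Appendix A. The mean-field equations

### A.1. Proof of Proposition 1

Write $G=-\nabla H$. We use the following result of El Alaoui et al. (2021, Prop. 3.1). Let $z^0$ have iid square-integrable entries independent of $H$. Let $f_\ell=f_\ell(z^0,\dots,z^\ell)$ be Lipschitz functions applied coordinatewise, and set
$$z^{\ell+1}=G(f_\ell)-\sum_{j=1}^{\ell}\xi''(\mathbb E f_\ell f_{j-1})\,\mathbb E[\partial_jf_\ell]\,f_{j-1}.$$
The expectations refer to $(Z^0,Z^1,\dots)$, where $Z^0$ has the law of an entry of $z^0$. The sequence $(Z^j)_{j\ge1}$ is centered Gaussian, independent of $Z^0$, with $\mathbb EZ^{j+1}Z^{k+1}=\xi'(\mathbb Ef_jf_k)$. Then coordinate averages of pseudo-Lipschitz functions of the iterates converge in probability to the corresponding expectations.

With high probability $G$ is Lipschitz on $\{\|x\|\le2\}$, with a constant independent of $n$. On a bounded time interval, the Euler scheme
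$$x_{k+1}=(1-\delta\lambda_k)x_k+\delta\big(G(x_k)+h_{k\delta}\big),\qquad\lambda_k=\langle x_k,G(x_k)+h_{k\delta}\rangle,$$
therefore approximates (1) with error $O_{\mathrm P}(\sqrt\delta)$, uniformly in $n$.

The starting points and the finitely many vectors $h_{k\delta}$ are independent of $H$ and have a limiting Gram matrix. By rotation invariance and Lipschitz continuity, we may replace them by Lipschitz functions of $z^0$ with the same limiting Gram matrix.

Inductively, replace $\lambda_k$ by its deterministic limit and let $C_{kj}=\lim\langle x_k,x_j\rangle$. Define $R_{jj}=1$ and
$$R_{k+1,j}=(1-\delta\lambda_k)R_{kj}+\delta^2\sum_{i=j}^{k-1}\xi''(C_{ki})R_{k,i+1}R_{ij},$$
$$z_k=G(x_k)-\delta\sum_{j<k}\xi''(C_{kj})R_{k,j+1}x_j .$$
Solving the linear recursion for $x_k$ gives
$$x_k=R_{k0}x_0+\delta\sum_{j<k}R_{k,j+1}(z_j+h_{j\delta}).$$
So the two runs, interleaved, form an iteration of the above type. The $z_k$ have limiting covariance $\xi'(C)$ within a run and $\xi'(Q)$ between runs, and they are orthogonal to the fields and starting points.

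Taking inner products, and using $\langle x,G(x)\rangle=-pH(x)/n$, gives the discrete forms of (3) and (4). Induction gives $R\ge0$ and $0\le Q\le C$ for small $\delta$.

As $\delta\to0$, the Euler estimate shows that the discrete $C,Q,m,E,\lambda$ converge locally uniformly to the asserted limits. The recursion for $R$ is dominated by the one with $\lambda=0$ and $C=1$, whose solution is locally bounded. Gronwall's inequality then gives convergence to (2). Finally, $R(t,s)\ge e^{-\int_s^t\lambda}>0$. ∎

### A.2. Consequences

Let $Y$ be a centered Gaussian process with covariance $F$, and let $X_0$ be an independent standard Gaussian. By (3) and (4),
$$X_t=R(t,0)X_0+\int_0^tR(t,u)Y_u\,du$$
has covariance $C$, and $E(t)=\mathbb EX_tY_t$. With $F_1=\xi'(1)+b$, we get
$$0\le E\le\sqrt{F_1},\qquad 0\le m\le\sqrt b,\qquad 0\le\lambda\le p\sqrt{F_1},\qquad R(t,0)\le1 .$$

By Itô's formula, $-\widetilde H_t(\sigma_t)/n$ has drift $\|\dot\sigma_t\|^2-\langle h_t,\sigma_t\rangle/\tau$ and quadratic variation $O(1/n)$. Hence $D(t)=E(t)+\sqrt b\,t/\tau$ is nondecreasing. Cauchy–Schwarz and the Lipschitz bound on $G$ give, for $s\le t$,
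$$\begin{aligned}2\big(1-C(t,s)\big)&\le(t-s)\big(D(t)-D(s)\big),\\ |\lambda(t)-\lambda(s)|&\le K\big(\sqrt{1-C(t,s)}+\sqrt{1-\gamma(t,s)}\big).\end{aligned}\tag{A-1}$$

Variation of constants in (2) gives, for $u\le s\le t$,
$$R(t,u)=R(t,s)R(s,u)+\int_s^tR(t,v)\int_u^s\Sigma(v,w)R(w,u)\,dw\,dv.\tag{A-2}$$
Define the measure $\rho_t(du)=R(t,0)\delta_0+R(t,u)\,du$ on $[0,t]$. Suppose $\phi\ge0$ satisfies $\rho_w(\phi)\le\beta\phi(w)$ for $0<w\le s$. Integrating (A-2) then gives
$$\rho_t(\phi\mathbf 1_{[0,s]})\le\beta R(t,s)\phi(s)+\beta\int_s^tR(t,v)\int_0^s\Sigma(v,w)\phi(w)\,dw\,dv.\tag{A-3}$$

**Lemma A-1.** *If $R(t,s)\le Ke^{-c(t-s)}$ and $\limsup_{t\to\infty}\mathcal R(\xi''(C))(t,t)<1$, then $d$ decays exponentially.*

*Proof.* Since $\Delta(u,v)\le(d(u)+d(v))/2$, (5) gives $d(t)\le R(t,0)^2+\int_0^tk(t,u)d(u)\,du$, where
$$k(t,u)=R(t,u)\int_0^tR(t,v)\,\xi''(C(u,v))\,dv\le K'e^{-c(t-u)}.$$
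For small $\kappa>0$ we still have $\limsup_t\int_0^t k(t,u)e^{\kappa(t-u)}du<1$. So $e^{\kappa t}d(t)$ is bounded. ∎

## Appendix B. Proof of Theorem 2

In this appendix and the next, $\omega^2=p(p-1)$. Then $\xi''(q)=q^{p-2}$, the strength $\nu_c$ corresponds to $b_c=\frac{p-2}{p-1}\geq\frac12$, and $F_1=1+b-b_c$.

When $C\equiv1$ and $\lambda$ is constant, the solution of (2) is $r_\lambda(t-s)$, where
$$r_\lambda(x)=e^{-\lambda x}\int_{-2}^2e^{xy}\,\frac{\sqrt{4-y^2}}{2\pi}\,dy\asymp\frac{e^{(2-\lambda)x}}{(1+x)^{3/2}}.$$
Its integral $z=\int_0^\infty r_\lambda$ is infinite for $\lambda<2$, equals $1$ for $\lambda=2$, and is less than $1$ for $\lambda>2$. In general, comparison with $C\equiv1$ gives
$$R(t,s)\le\exp\int_s^t(2-\lambda(u))\,du.\tag{A-4}$$

Consider a sequence of parameters with $\tau_k\to\infty$ (allowing $\tau_k=\infty$) and $b_k$ convergent. We usually omit the index $k$. Call times $t_k\to\infty$ **quiet** if $D(t_k+L)-D(t_k-L)\to0$ for every $L$.

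**Lemma A-2.** *Let $t_k$ be quiet, and pass to a subsequence on which $\lambda(t_k)\to\lambda$. Then, locally uniformly,*
$$C(t_k+x,t_k+y)\to1,\qquad R(t_k+x,t_k+y)\to r_\lambda(x-y).$$
*With $F_1$ denoting its limit,*
$$\limsup_k R(t_k,0)^2+z^2F_1\le1,\qquad\liminf_k E(t_k)\ge zF_1.$$
*In particular $\lambda\ge2$. If moreover $\lim_{L\to\infty}\limsup_k\rho_{t_k}[0,t_k-L]=0$, then $z^2F_1=1$.*

*Proof.* The convergence follows from (A-1), (2) and Gronwall's inequality. The inequalities are Fatou's lemma applied to $C(t_k,t_k)=1$ in (3) and to $E$ in (4). Under the last hypothesis no mass is lost in the limit. ∎

*Proof of Theorem 2.* For a frozen field, $D=E$ is bounded and nondecreasing. So every sequence $t_k\to\infty$ is quiet.

Suppose $F_1>1$. Every subsequential limit has $z\le F_1^{-1/2}<1$, so $\liminf\lambda(t)>2$. By (A-4), $R$ decays exponentially, and hence $\limsup_t\int_0^tR(t,u)\,du<1$. Lemma A-1 applies because $\xi''(C)\le1$.

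Conversely, suppose $d$ decays exponentially. Since $R(t,0)^2\le d(t)$, we have $e^{ct}R(t,0)\to0$ for some $c>0$. Choose $t_k\to\infty$ at which this function equals its running minimum. By (A-2),
$$R(t_k,s)\le R(t_k,0)/R(s,0)\le e^{-c(t_k-s)}\qquad(0\le s\le t_k).$$
Lemma A-2 gives $z^2F_1=1$ and $r_\lambda(x)\le e^{-cx}$. The latter forces $\lambda>2$, so $z<1$ and $F_1>1$. ∎

## Appendix C. Proof of Theorem 3

Take any sequence of finite $\tau_k\to\infty$ with $b_k=b_c+O(1/\tau_k)$. It suffices to prove trivialization for all large $k$. Constants $K,c$ do not depend on $k$. Define
$$W(t)=\int e^{2(t-u)/\tau}\rho_t(du).$$

**Lemma A-3.** *For large $k$, $W(t)\le3$ for all $t$. Every sequence $t_k\to\infty$ is quiet, with $\lambda(t_k)\to2$. Also $C(t_k,s_k)\to0$ whenever $|t_k-s_k|/\tau\to\infty$.*

*Proof.* Put $\chi(t)=m(t)/b=\int_0^t(R\gamma)(t,u)\,du$. Then $\chi\le b^{-1/2}\le3/2$, so $W(t)\le\frac52e^{3t/\tau}$. The first time $T_k\le\infty$ at which $W=3$ therefore tends to infinity. We prove the assertions up to time $T_k$, and then show that $T_k=\infty$.

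We use the following selection principle. Suppose an interval of length $O(\tau)$ contains $N_k\to\infty$ points at mutual distance at least $1$. Then a quiet sequence can be chosen among them. Indeed, a diverging number of these points have disjoint neighborhoods of slowly diverging radius, and the total increase of $D$ over those neighborhoods is $O(1)$.

*Step 1: quiet times $t_k\le T_k$ have $\lambda=2$.* Along any quiet sequence, (4) gives
$$(p-1)b\chi=pE-\lambda\le p-2+o(1),$$
so $\limsup\chi\le1$.

Suppose that $\lambda>2$ along $t_k$. Choose $\epsilon\in(0,1)$ such that $\beta=1+2\epsilon$ satisfies $\beta z<1$. Let $B=\{w:\chi(w)>1+\epsilon\}$ and $B^+=B+[-1,0]$. By the selection principle, for each $M$ the measure of $B^+\cap[t_k-M\tau,t_k]$ is bounded in $k$. Set
$$\phi(0)=\epsilon,\qquad\phi(u)=\exp\big(u/\tau+10\,|B^+\cap[0,u]|\big)\quad(u>0).$$

We claim that $\rho_w(\phi)\le\beta\phi(w)$ for all $w>0$. The atom contributes at most $\epsilon\phi(w)$. For $w\notin B$, the rest is at most $\chi(w)\phi(w)\le(1+\epsilon)\phi(w)$. For $w\in B$, split the integral at $w-1$ and use (A-4): the rest is at most $(e^2/10+\frac32e^{-10})\phi(w)\le\phi(w)$. This proves the claim.

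Fix $L$, put $s=t_k-L$, and let $S(x)=\rho_{s+x}(\phi\mathbf 1_{[0,s]})/\phi(s)$. Since $\Sigma\le R$, (A-3) gives
$$S(x)\le\beta R(s+x,s)+\beta\int_0^xR(s+x,s+y)S(y)\,dy .$$
Iterating yields $\limsup_kS(L)\le\sum_{j\ge1}\beta^jr_\lambda^{*j}(L)$. This tends to $0$ as $L\to\infty$, because $r_\lambda$ decays exponentially and $\beta z<1$.

On $[t_k-M\tau,s]$, the ratio $\phi/\phi(s)$ is bounded below independently of $k$ and $L$. The $\rho_{t_k}$-mass before $t_k-M\tau$ is at most $3e^{-2M}$. Hence the last hypothesis of Lemma A-2 holds. It gives $z=1$, a contradiction.

*Step 2: all times $t_k\to\infty$ with $t_k\le T_k$ are quiet.* Let $\ell=\sqrt{\min(t_k,\tau)}$, and select quiet times $s_k\in[t_k-2\ell,t_k-\ell]$. By Step 1 and Lemma A-2, $E(s_k)\to1$. Since $E\le1+o(1)$ everywhere, $D(t_k+\ell)-D(s_k)\to0$. So $t_k$ is quiet.

It follows that $E(t_k)\to1$ and $R(t_k,0)\to0$, and that for every $M$,
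$$\mathbb E(X_{t_k}-Y_{t_k})^2\to0,\qquad\lim_{L\to\infty}\limsup_k\rho_{t_k}[t_k-M\tau,t_k-L]=0.\tag{A-5}$$
For the first limit, the left side equals $1+F_1-2E(t_k)$. For the second, bounded lags already exhaust $E=\int RF\to1$, while $F\ge be^{-M}$ on the stated range.

*Step 3: decorrelation.* Let $t_k\le T_k$ and $(t_k-s_k)/\tau\to\infty$. If $s_k\to\infty$, then (A-5) gives $C=F+o(1)\le C/2+o(1)$ at $(t_k,s_k)$. If instead $s_k\le L$, then uniformly for $s\le L$,
$$C(t_k,s)=\int_0^sR(s,v)F(t_k,v)\,dv+o(1)\le e^{2L}\int_0^sC(t_k,v)\,dv+o(1),$$
and Gronwall's inequality applies. In both cases $C(t_k,s_k)\to0$.

*Step 4: $W(t_k)\to1$ whenever $t_k\to\infty$ and $t_k\le T_k$.* Write $t=t_k$. By Step 2, the contribution of $[t-M\tau,t]$ to $W(t)$ tends to $1$ for each $M$. So we may assume $t/\tau\to\infty$.

Choose $s\in[t-2\tau,t-\tau]$ with $R(t,s)\le3/\tau$. Apply (A-3) with $\phi(u)=e^{2(t-u)/\tau}$ and $\beta=3$. The contribution of $[0,s]$ to $W(t)$ is at most
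$$\frac{9e^4}{\tau}+3\int_s^tR(t,v)N(v)\,dv,\qquad N(v)=\int_0^sC(v,w)^{p-2}R(v,w)\phi(w)\,dw\le3e^4 .$$
The range $v\le t-\tau/2$ contributes $o(1)$ by (A-5). For $v\ge t-\tau/2$ we have $N(v)\to0$ uniformly: use (A-5) where $v-w\le M\tau$, use Step 3 where $v-w>M\tau$, and let $M\to\infty$.

Thus $W(t_k)\to1$. Since $W(T_k)=3$ whenever $T_k$ is finite, $T_k=\infty$ for large $k$. ∎

For $u\le t$ and $v\le s$ we have $\gamma(u,v)\le\gamma(t,s)e^{(t-u+s-v)/\tau}$. So Lemma A-3 implies
$$R_0(t,s)\le9e^{-2(t+s)/\tau},\qquad\mathcal R\gamma\le9\gamma.\tag{A-6}$$

**Lemma A-4.** *For large $k$, at all pairs of times, $C\le K\gamma$ and $C^2\le(1+K/\tau)\gamma^{3/2}$.*

*Proof.* By Lemma A-3 there is $M$ such that $C\le1/18$ at lags above $M\tau$, for large $k$. Hence $F\le K\gamma+C/18$. By (3) and (A-6), the maximum $\Lambda$ of $C/\gamma$ on $[0,T]^2$ satisfies $\Lambda\le9+9K+\Lambda/2$. This proves the first bound.

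For the second, it suffices to show $C^2\le\gamma^{3/2}$ at all lags above some fixed $\ell_0$. Suppose instead that there are pairs $(t,s)$ with $t-s\to\infty$ and $C(t,s)^2>g^{3/2}$, where $g=\gamma(t,s)$. By the first bound, $g$ stays away from $0$.

Let $\gamma^\circ(u,v)=\gamma(u,s)\gamma(v,s)$ if $u,v>s$, and $\gamma^\circ=\gamma$ otherwise. This is the covariance of the conditional mean of an Ornstein–Uhlenbeck process given its path on $[0,s]$. Define
$$P_0=C,\qquad P_{j+1}=R_0+\mathcal R\big(\xi'(P_j)+b\gamma^\circ\big),\qquad V_j=C-P_j .$$
By induction and the Schur product theorem, $P_j$ is positive semidefinite and $0\le P_j\le C$. Also $P_j=C$ when either argument is at most $s$. Therefore
$$C(t,s)^2=P_j(t,s)^2\le P_j(t,t)=1-V_j(t,t).$$
Moreover,
$$V_{j+1}\ge\mathcal R\Big(\frac{C^{p-2}V_j}{p-1}+b(\gamma-\gamma^\circ)\Big).$$

When both arguments are within bounded distance of $t$, we have $\gamma-\gamma^\circ=(1+o(1))(1-g^2)$, $C\to1$ and $R\to r_2$. Since $\int r_2=1$, induction gives
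$$V_j\ge\big(1-(p-1)^{-j}-o(1)\big)(1-g^2)$$
at such arguments. Hence $1-C(t,s)^2\ge(1-o(1))(1-g^2)$. But $1-g^{3/2}\le(1-c)(1-g^2)$ for $g$ bounded away from $0$, a contradiction. ∎

**Lemma A-5.** *There is $t_0$ such that, for large $k$ and all $t,s\ge t_0$,*
$$\mathcal R(C^{p-1})(t,s)\le C(t,s)-\gamma(t,s)/\tau .$$

*Proof.* We have $F-C^{p-1}=b\gamma-b_cC^{p-1}$ and $C^{p-1}\le C^2$. By Lemma A-4 and $b=b_c+O(1/\tau)$,
$$(F-C^{p-1})(u,v)\ge\frac{\gamma(u,v)}{\tau}\big(c\min(|u-v|,\tau)-K\big).$$
Take any $t_k\ge s_k\to\infty$, and put $u=t_k-x$, $v=s_k-y$. Then $|u-v|\ge(y-x)_+$. Fatou's lemma and (A-6) give
$$\liminf_k\frac{\tau\,\mathcal R(F-C^{p-1})(t_k,s_k)}{\gamma(t_k,s_k)}\ge c\int_0^\infty\!\!\int_0^\infty r_2(x)r_2(y)(y-x)_+\,dx\,dy-9K .$$
The integral is infinite because $r_2(y)\asymp y^{-3/2}$ for large $y$. Since $\mathcal RF\le C$, the lemma follows. ∎

*Proof of Theorem 3.* Let $K\geq1$ be as in Lemma A-4, and put $\kappa=1/(18K\tau^2)$. Let $\Lambda$ be the maximum of $e^{\kappa\min(t,s)}\Delta(t,s)/C(t,s)$ on $[0,T]^2$, attained at $(t,s)$. If $\min(t,s)\le t_0$, then $\Lambda\le e^{\kappa t_0}$ because $\Delta\le C$.

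Otherwise write $y=t-u+s-v$, so that $\min(t,s)-\min(u,v)\le y$. By (5) and (A-6),
$$\Lambda C(t,s)\le9\gamma(t,s)+\Lambda\iint R(t,u)R(s,v)\,C(u,v)^{p-1}e^{\kappa y}\,dv\,du .$$
We have $e^{\kappa y}\le1+\kappa\tau e^{y/\tau}$ and $C(u,v)^{p-1}\le K\gamma(t,s)e^{y/\tau}$. Lemmas A-3 and A-5 then give
$$\Lambda C\le9\gamma+\Lambda\big(C-\gamma/\tau+9K\kappa\tau\gamma\big)=\Lambda C+\gamma\Big(9-\frac{\Lambda}{2\tau}\Big).$$
So $\Lambda\le18\tau$. Both bounds on $\Lambda$ are independent of $T$, so $e^{\kappa t}d(t)$ is bounded. ∎

## Appendix D. Proof of Theorem 4

From now on $\omega=\nu$, so $b=1$ and the correlation time is $\theta$. Constants depend only on $\theta$ and, after Step 1, on $a$. We omit errors that vanish in probability as $n\to\infty$, uniformly on bounded time intervals.

*Step 1: comparison with the free flow.* The rescaled function $f=-H/n$ has covariance $\langle x,y\rangle^p/(n\nu^2)$. The flow is
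$$\dot\sigma=h-\langle h,\sigma\rangle\sigma+\nabla f(\sigma),$$
where $\nabla$ now denotes the covariant derivative on the sphere $\|\sigma\|=1$.

For $j\le4$, $\nabla^jf$ tested against unit vectors has variance at most $Kp^j/(n\nu^2)$. The index set of points and test vectors has dimension $O(n)$. Dudley's entropy bound and Gaussian concentration therefore give, with high probability,
$$\sup_\sigma\|\nabla^jf(\sigma)\|\le Kp^{j/2}\sqrt{\log p}/\nu,\qquad j=1,2,3.\tag{A-7}$$
Put $\epsilon_p=\sqrt{p\log p}/\nu$, which tends to $0$.

Let $m_0$ solve $\dot m_0=1-m_0^2-m_0/\theta$ with $m_0(0)=0$. It increases to $\mu$. For any starting point independent of $h$, Itô's formula shows that $\langle h_t,\sigma_t\rangle$ solves this stable equation with an additive error $O(\epsilon_p)$. Thus $\langle h_t,\sigma_t\rangle=m_0(t)+O(\epsilon_p)$.

Let $x_t$ solve the free equation $\dot x=h-\langle h,x\rangle x$, also from a point independent of $h$. Then $\frac d{dt}(\sigma-x)=-m_0(\sigma-x)+O(\epsilon_p)$, so
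$$\|\sigma_t-x_t\|\le K\epsilon_p+Ke^{-\mu t/2}\|\sigma_0-x_0\|.\tag{A-8}$$
Since $\|h_t-h_s\|\le K\sqrt{|t-s|}$, we also have, for $|t-s|\le1$,
$$\|\sigma_t-\sigma_s\|=|t-s|\Big(\sqrt{1-m_0(t)^2}+O\big(\epsilon_p+\sqrt{|t-s|}\big)\Big).\tag{A-9}$$

To treat larger lags, write
$$x_t=e^{-\int_0^tm_0}x_0+\int_0^te^{-\int_u^tm_0}h_u\,du.$$
If $t-s\ge\delta$, the part of $x_t$ generated by the innovations of $h$ in $[t-\delta,t]$ is orthogonal to the rest of $x_t-x_s$. Its norm is at least $c(\delta)>0$. Together with (A-9), and (A-8) with $x_0=\sigma_0$, this gives $\|\sigma_t-\sigma_s\|\ge c\min(|t-s|,1)$ for large $p$.

*Step 2: the response function.* With $\nu=ap^{3/4}$, Step 1 and $C\ge0$ yield
$$\begin{aligned}\xi''(C(t,s))&\le K\sqrt p\,e^{-cp\min(|t-s|^2,1)},\\ p^{-1/2}\,\xi''\big(C(t,t+y/\sqrt p)\big)&\to a^{-2}e^{-(1-\mu^2)y^2/2}\qquad(p,t\to\infty).\end{aligned}\tag{A-10}$$
By (4), $\lambda(t)=m(t)+\frac p{p-1}\int_0^t(\Sigma C)(t,u)\,du$. Put $\delta=\mu/4$ and
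$$e(t)=\int_0^t\Sigma(t,u)\big(e^{\delta(t-u)}-C(t,u)\big)\,du .$$
Consider times up to the first at which $e(t)=\delta$.

Let $y(t)$ be either $e^{\delta(t-s)}R(t,s)$, taken to be $0$ before $s$, or $\int_0^te^{\delta(t-u)}R(t,u)\,du$. By (2),
$$\dot y\le1+(\delta-\lambda)y+\int_0^t\Sigma(t,u)e^{\delta(t-u)}y(u)\,du .$$
Whenever $y$ equals its running maximum, this gives $\dot y\le1+(2\delta-m)y$. We have $m\ge0$ always, and $m\ge3\delta$ after a time independent of $p$. So $y\le K$.

By (A-9) and (A-10), it follows that
$$e(t)\le K\int_0^1\sqrt p\,e^{-cpx^2}x\,dx+K\sqrt p\,e^{-cp}=O(p^{-1/2}).$$
For large $p$, then, $e$ never reaches $\delta$, and $R(t,s)\le Ke^{-\delta(t-s)}$ at all times.

Consequently $\Sigma(t,\cdot)$ has bounded mass that concentrates at $t$, and $\lambda-\int\Sigma=m+O(p^{-1/2})$. By (2), $R(\cdot,s)$ is uniformly Lipschitz, and
$$R(s+x,s)\to e^{-\mu x}\quad\text{locally uniformly as }p,s\to\infty .$$
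Dominated convergence now shows that, as $p,t\to\infty$ with $t-s\to0$,
$$\mathcal R(\xi''(C))(t,s)\to\int_0^\infty e^{-2\mu x}dx\int_{\mathbb R}a^{-2}e^{-(1-\mu^2)y^2/2}dy=\frac{a_*(\theta)^2}{a^2}.\tag{A-11}$$

*Step 3: the two phases.* If $a>a_*$, then (A-11) and Lemma A-1 give trivialization.

Let $a<a_*$. By the same calculation there are $\epsilon,L,t_0>0$ such that, for large $p$, the strip $\mathcal N=\{|t-s|\le L/\sqrt p\}$ satisfies
$$\mathcal R\big(\xi''(C)\mathbf 1_{\mathcal N}\big)\ge1+2\epsilon\quad\text{on }\mathcal N\cap[t_0,\infty)^2 .$$
Fix such a $p$. On $\mathcal N$ we have $C\ge1/2$. So there is $\Delta_0>0$ such that, on $\mathcal N$,
$$\xi'(C)-\xi'(Q)\ge\frac{\xi''(C)\min(\Delta,\Delta_0)}{1+\epsilon}.$$

Let $\underline\Delta$ be the minimum of $\Delta$ on $\mathcal N\cap[0,T]^2$. It is positive because $\Delta\ge R_0$. If it is attained in $[t_0,\infty)^2$, the identity in (5) gives
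$$\underline\Delta\ge\frac{1+2\epsilon}{1+\epsilon}\min(\underline\Delta,\Delta_0),$$
which forces $\underline\Delta\ge\Delta_0$. Otherwise it is attained in a compact set independent of $T$. Hence $\inf_td(t)>0$.

Finally, $\mu^2(1-\mu^2)\le1/4$, with equality only at $\mu^2=1/2$, that is, at $\theta=\sqrt2$. ∎

## Appendix E. Proof of Theorem 5

We keep the units of Appendix D and use its Step 1. Let $\nu\ge K_1p^{3/4}\log p$. We choose constants in this order: a small time $\delta$, a small radius $r$, and then large $K_1$ and $p$.

Start the free trajectory $x_t$ at a deterministic point, so that it is independent of $H$. By (A-8), both runs lie in the geodesic ball $B(x_s,r)$ at all times $s\ge t_1$, for a constant $t_1$. It suffices to show that, for each fixed $s\ge t_1$, the flow over $[s,s+\delta]$ contracts this ball by a factor $e^{-\mu\delta/4}$ with high probability. Iterating over finitely many intervals then proves the theorem.

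*Step 1: removing the free flow.* Condition on $h$, and let $\phi_u$ be the free flow from time $s$ to time $s+u$. Its derivatives of each fixed order are bounded independently of $n$. The free vector field has covariant derivative $-\langle h,x\rangle\,\mathrm{Id}$.

On $B(x_s,3r)$, for $u,w\in[0,\delta]$, we therefore have
$$\|\mathrm D\phi_\delta\|\le e^{-\mu\delta/2},\qquad c|u-w|\le\|\phi_u(x)-\phi_w(x)\|\le K|u-w|.\tag{A-12}$$
Here we used that $\langle h_{s+u},\phi_u(x)\rangle$ is close to $\mu\in(0,1)$, and that $h$ varies little over the interval.

Let $\psi$ be the exponential chart at $x_s$, and write
$$\sigma_{s+u}=\Phi_u(y_u),\qquad\Phi_u(y)=\phi_u\big(\psi(y/\sqrt p)\big).$$
Then $\dot y=V_u(y)$, where $V_u=p\,M_u\nabla(f\circ\Phi_u)$. The matrices $M_u(y)$ come from the inverse metric. They are independent of $H$ and are bounded together with their derivatives.

Multiply $V_u$ by a smooth cutoff equal to $1$ for $\|y\|\le2r\sqrt p$ and to $0$ for $\|y\|\ge3r\sqrt p$. By (A-7), this does not affect trajectories started in $\|y\|\le r\sqrt p$.

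*Step 2: averaging.* The covariance of $f\circ\Phi_u(y)$ and $f\circ\Phi_w(y')$ is $q^p/(n\nu^2)$, where $q=\langle\Phi_u(y),\Phi_w(y')\rangle$. At $y=y'$, (A-12) gives $\frac12\le q\le1-c|u-w|^2$. The first derivatives of $q$ there are $O(|u-w|/\sqrt p)$, and the higher ones are $O(1/p)$. So all derivatives of $q^p$ of order at most $8$ are bounded by $Ke^{-cp|u-w|^2}$.

For an interval $I\subset[0,\delta]$, put $A_I=\int_IV_u\,du$. Its derivatives of order at most $3$, tested against unit vectors, have variance at most $Kp^{3/2}|I|/(n\nu^2)$. Apply Dudley's bound on the ball of radius $3r\sqrt p$, and use (A-7) for $V_u$. With high probability,
$$\|A_I\|_{C^2}\le\zeta\sqrt{|I|},\qquad\sup_u\|V_u\|_{C^2}\le\zeta p^{1/4},\qquad\zeta=\frac{Kp^{3/4}\sqrt{\log p}}{\nu}.$$
The first bound holds simultaneously for the finitely many dyadic subintervals of $[0,\delta]$ down to a length $\ell_0\in(\frac12p^{-1/2},p^{-1/2}]$. Note that $\zeta^2\log p\le K^2/K_1^2$.

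*Step 3: composing the flows.* Write the flow of $V$ over $I$ as $\Psi_I=\mathrm{id}+A_I+Z_I$. Let $e_\ell$ be the maximum of $\|Z_I\|_{C^1}$ over dyadic intervals of length $\ell$. At the smallest scale,
$$e_{\ell_0}\le K(\zeta p^{1/4}\ell_0)^2\le K\zeta^2\ell_0.$$
If $I$ has halves $I_1,I_2$ of length $\ell$, then
$$Z_I=Z_{I_1}+Z_{I_2}\circ\Psi_{I_1}+\big(A_{I_2}\circ\Psi_{I_1}-A_{I_2}\big).$$
Hence $e_{2\ell}\le2e_\ell+K(\zeta\sqrt\ell+e_\ell)^2$. In terms of $\bar e_\ell=e_\ell/\ell$, this gives
$$\bar e_{2\ell}\le\bar e_\ell+K\zeta^2+K\ell\,\bar e_\ell^{\,2}.$$
There are $O(\log p)$ scales, and their lengths have a bounded sum. Since $\zeta^2\log p$ is small, induction gives $\bar e_\ell\le K\zeta^2\log p$ at every scale.

Thus $\|\mathrm D\Psi_{[0,\delta]}\|\le1+\zeta+K\zeta^2\log p$. The chart $\psi$ distorts lengths by a factor $1+O(r^2)$. By (A-12), the flow over $[s,s+\delta]$ therefore has Lipschitz constant at most
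$$e^{-\mu\delta/2}(1+Kr^2)(1+\zeta+K\zeta^2\log p)\le e^{-\mu\delta/4}$$
on $B(x_s,r)$, as required. ∎
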